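# How Small Can the Pilot Sample Be? Sharp Thresholds for One-Step Estimation of Generalized Linear Models with Nonrandomly Distributed Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $N$ observations are stored nonrandomly on a distributed system, a generalized linear model can be fitted in two rounds. The Master computes a pilot estimator from a random sample of size $n$, and the Workers return a score vector and a Hessian matrix. The resulting Newton step is efficient if $n\gg N^{1/2}$. We ask how small $n$ can be when the Workers may use other weights in the matrix and the Master may process the messages by any stable rule. The answer depends on the support of the response. If the response takes $m$ values, efficiency is possible if and only if $n\gg N^{1/(m+2)}$, which is $N^{1/4}$ for logistic regression. For Poisson regression the threshold is $\exp\{(1+o(1))\sqrt{\tfrac12\log N\log\log N}\}$. For gamma and log-concave responses any $n\to\infty$ suffices. The estimators are explicit and need no additional round or longer message.

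## 1. Introduction

Large datasets are often divided among Workers by time, place or outcome. A single Worker then says little about the population, and methods that rely on a random allocation can fail. Wang, Huang, Zhu and Wang (2020) avoid this problem for generalized linear models (GLMs). The Master draws a random pilot sample of size $n$, broadcasts its maximum likelihood estimator (MLE), and takes one Newton step using derivatives summed over all Workers. The result is as efficient as the global MLE when $n^2/N\to\infty$.

The pilot sample is the only part of this scheme in which raw records travel, and the only message whose dimension grows with $N$. It is therefore natural to ask how small it can be. The condition $n\gg N^{1/2}$ comes from the quadratic error of Newton's method, and it also appears in the subsampled one-step estimator of Su and Wang (2024).

Several ways to reduce this error are available. One can iterate (Robinson, 1988), at the price of more rounds. One can transmit higher-order tensors (Huggins et al., 2017; Zhang, 2026), at the price of longer messages. One can also borrow the higher derivatives from a subsample, as in the surrogate likelihood of Jordan et al. (2019). Its second-order version (Duan et al., 2020), applied to the pilot sample, corresponds to $n\gg N^{1/3}$.

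In this work we keep the two rounds and the message size, and change the weights in the matrix. Under the canonical link the Hessian does not involve the responses. We let the weights depend on them, so that the linear equation solved by the Master is unbiased to high order. We then prove matching lower bounds, which allow arbitrary weights and arbitrary use of the pilot sample. The thresholds are as follows.

| Response | Pilot size needed for efficiency |
|---|---|
| Binary | $n\gg N^{1/4}$ |
| $m$ possible values | $n\gg N^{1/(m+2)}$ |
| Poisson | $\log n\sim\sqrt{\tfrac12\log N\log\log N}$ |
| Gamma, or log-concave density | any $n\to\infty$ |

In the discrete cases, no weights that ignore the response can improve on $N^{1/3}$.

The construction uses known tools. For continuous responses our weight is the Stein kernel (Stein, 1986), and the estimating equation is a weighted form of score matching (Hyvärinen, 2005). Ebner et al. (2025) obtain efficient two-step estimators of this type for i.i.d. samples from a $\sqrt N$-consistent start, and our continuous case is a regression version of their idea. A discrete law has no such kernel, so we approximate its zero-bias distribution (Goldstein and Reinert, 1997) by quadrature. The balance of bias and variance for Poisson polynomials resembles that in Jiao et al. (2015) and Wu and Yang (2016). The main contribution is the pair of sharp thresholds for discrete responses, which to our knowledge are new.

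Section 2 presents the estimators and the lower bounds. Section 3 gives examples, and Section 4 discusses the scope of the results. All proofs are in the Appendices.

## 2. Efficient Estimation with a Small Pilot Sample

### 2.1. Two-Round Procedures

Let $(X_i,Y_i)$, $1\le i\le N$, be i.i.d., with $X_i\in\mathbb R^d$. Given $X_i$, the response has density
$$p_\eta(y)=\exp\{\eta y-g(\eta)\},\qquad \eta=X_i^\top\beta_0,$$
with respect to a nondegenerate measure $\nu$. Let $\Theta$ be the interior of the natural parameter space. Write $E_\eta$ for expectation under $p_\eta$, and put $\mu=g'$, $V=g''$ and $\mathbf M=E\{V(X^\top\beta_0)XX^\top\}$. The global MLE is $\hat\beta_M$.

The records may be stored in any way. The Master draws a simple random sample $\mathcal P$ of $n$ indices. Denote the pilot data by $\mathcal D$ and their MLE by $\hat\beta_p$, and put $\hat\eta_i=X_i^\top\hat\beta_p$. By adding the Workers' subtotals, the Master obtains
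$$S=\frac1{N-n}\sum_{i\notin\mathcal P}\{Y_i-\mu(\hat\eta_i)\}X_i,\qquad H=\frac1{N-n}\sum_{i\notin\mathcal P}W_iX_iX_i^\top .$$
The message $T=(S,H)$ does not depend on the storage, and the records entering it are independent of $\mathcal D$.

A *procedure* consists of weights $W_i=W(X_i,Y_i,\mathcal D)$ and an estimator $\Psi(\mathcal D,T)$. Here $W$ and $\Psi$ are arbitrary measurable functions that may depend on $N$. Newton's method takes $W_i=V(\hat\eta_i)$ and $\Psi=\hat\beta_p+H^{-1}S$. We assume the following conditions throughout.

- **(C1)** $n\to\infty$ and $n/N\to0$.
- **(C2)** $d$ and $\nu$ are fixed, while $\beta_0$ and the law of $X$ may vary with $N$. For some constant $C$, $\|X\|\le C$ and $\lambda_{\min}(EXX^\top)\ge1/C$. The variable $X^\top\beta_0$ takes values in a fixed compact subset of $\Theta$.

An exact real-valued sum can hide many statistics in its digits, so a lower bound must exclude such coding. Let $\mathcal N(\epsilon)$ be the set of messages $\tilde T$ such that each entry differs from the same entry of $T$ by at most $\epsilon$ times its conditional standard deviation given $\mathcal D$. We call a procedure **efficient** if
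$$\sup_{\tilde T\in\mathcal N(\epsilon_N)}\sqrt N\,\|\Psi(\mathcal D,\tilde T)-\hat\beta_M\|\to_p0 \tag{2.1}$$
for every $\epsilon_N\to0$ and every sequence of models satisfying (C2). Thus the estimator must match the global MLE, and must tolerate rounding errors that are negligible compared with the sampling noise. In particular, $\sqrt N\,\mathbf M^{1/2}(\Psi-\beta_0)\to_d N(0,I_d)$.

### 2.2. Reweighted One-Step Estimation

Take $W_i=W(Y_i,\hat\eta_i)$ and define
$$\hat\beta_w=\hat\beta_p+H^{-1}S .$$
The bias of the equation $S=H(\beta_0-\hat\beta_p)$ is governed by
$$R(\eta,t)=\mu(\eta+t)-\mu(\eta)-t\,E_{\eta+t}W(Y,\eta).$$

To make $R$ small, put $\kappa_\eta(v)=E_\eta[\{Y-\mu(\eta)\}1(Y>v)]$. The function $\kappa_\eta/V(\eta)$ is the zero-bias density. By Fubini's theorem,
$$E_\eta[\{Y-\mu(\eta)\}\phi(Y)]=\int\phi'(v)\kappa_\eta(v)\,dv \tag{2.2}$$
for polynomials $\phi$, and for $\phi(y)=e^{ty}$ with $\eta+t\in\Theta$. Hence
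$$R(\eta,t)=\frac{t}{E_\eta e^{tY}}\Big[\int e^{tv}\kappa_\eta(v)\,dv-E_\eta\{W(Y,\eta)e^{tY}\}\Big]. \tag{2.3}$$
Choosing a weight therefore amounts to choosing a quadrature rule for $\kappa_\eta$ with nodes in the support of $Y$.

Suppose the support has more than $J$ points. Let $W_J(\cdot,\eta)$ be the unique polynomial of degree at most $J$ satisfying
$$E_\eta\{W_J(Y,\eta)Y^j\}=\int v^j\kappa_\eta(v)\,dv,\qquad 0\le j\le J. \tag{2.4}$$
By (2.3), this is equivalent to $R(\eta,t)=O(t^{J+2})$. The first two weights are
$$W_0=V(\eta),\qquad W_1=V(\eta)+\frac{V'(\eta)}{2V(\eta)}\{y-\mu(\eta)\}.$$

The Master can also estimate the remaining bias from the pilot sample. This gives the corrected estimator
$$\hat\beta_c=\hat\beta_w-H^{-1}\,\frac1n\sum_{i\in\mathcal P}R\big(\hat\eta_i,X_i^\top(\hat\beta_w-\hat\beta_p)\big)X_i .$$

**Theorem 1.** *Fix $J\ge0$, suppose that $\nu$ has more than $J$ support points, and use the weight $W_J$. Then*
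$$\hat\beta_w-\hat\beta_M=O_p(n^{-(J+2)/2})+o_p(N^{-1/2}),\qquad \hat\beta_c-\hat\beta_M=O_p(n^{-(J+3)/2})+o_p(N^{-1/2}).$$
*Moreover, $\hat\beta_w$ is efficient if $n^{J+2}/N\to\infty$, and $\hat\beta_c$ is efficient if $n^{J+3}/N\to\infty$.*

The proof is in Appendix B. The case $J=0$ recovers the exponent $1/2$ of Wang et al. (2020) and the exponent $1/3$ of the second-order surrogate. For a response with $m$ values we can take $J=m-1$, and then $n\gg N^{1/(m+2)}$ suffices. For any response with infinite support, $n=N^\varepsilon$ suffices for every $\varepsilon\in(0,1)$.

To go further we must control the variance of weights of growing degree. Define
$$n_*=\exp\sqrt{\tfrac12\log N\log\log N}.$$

**Theorem 2.** *(a) For Poisson regression, use $W_J$ with $J=\lfloor\log n/\log\log n\rfloor$. Then $\hat\beta_w$ is efficient if $\liminf\log n/\log n_*>1$.*

*(b) Let $\nu$ have a Lebesgue density that is positive on an interval and zero elsewhere, and use $W(y,\eta)=\kappa_\eta(y)/p_\eta(y)$. Suppose $W(y,\eta)\le C(1+|y|)$ uniformly on compact sets of $\eta$. Then $\hat\beta_w$ is efficient for every $n$ satisfying (C1). The bound on $W$ holds for gamma and for log-concave densities.*

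The proof is also in Appendix B.

**Remark 1.** The proofs show that $H=\mathbf M+o_p(1)$. For each of the efficient estimators $\hat\beta$ above, it follows that $N(\hat\beta-\beta_0)^\top H(\hat\beta-\beta_0)\to_d\chi^2(d)$. Testing thus needs no further round.

### 2.3. Lower Bounds for the Pilot Size

The next theorem shows that no other choice of $W$ and $\Psi$ improves these thresholds.

**Theorem 3.** *Let $d\ge1$, and suppose that an efficient procedure exists.*

*(a) If $\nu$ has exactly $m$ support points, $2\le m<\infty$, then $n^{m+2}/N\to\infty$.*

*(b) For Poisson regression, $\liminf\log n/\log n_*\ge1$.*

*(c) In either case, if $W(x,y,\mathcal D)$ does not depend on $y$, then $n^3/N\to\infty$.*

The proof occupies Appendices C and D. Parts (a) and (c) match Theorem 1 exactly, and part (b) matches Theorem 2(a) including the constant in the exponent. Part (c) covers every rule that uses the score, the Hessian and the pilot sample. The gain beyond $N^{1/3}$ must therefore come from the responses in the weights.

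## 3. Examples

**Example 1. (Logistic Regression)** Here $\kappa_\eta$ is constant on $(0,1)$, and (2.4) with $J=1$ is the trapezoidal rule. The weight is
$$W_1=\tfrac12|y-\mu|,$$
in place of the usual $\mu(1-\mu)$. It is half the acceptance probability in local case-control sampling (Fithian and Hastie, 2014). Direct calculation gives
$$R(\eta,t)=\{2\tanh(t/2)-t\}\,E_{\eta+t}W_1, \tag{3.1}$$
so the step has cubic bias. With the pilot correction it is efficient when $n\gg N^{1/4}$, and no procedure is efficient otherwise.

**Example 2. (Poisson Regression)** Write $(y)_i=y(y-1)\cdots(y-i+1)$ and $b_j=\int_0^1\binom vj\,dv$. Then
$$W_J(y,\eta)=\mu\sum_{j=0}^Jb_j\sum_{i=0}^j\binom ji(-1)^{j-i}\frac{(y)_i}{\mu^i},\qquad \mu=e^\eta. \tag{3.2}$$
The inner sums are Charlier polynomials. In particular $W_1=(y+\mu)/2$, and (3.1) holds again.

**Example 3. (Gamma Regression)** Let $p_\eta(y)\propto y^{a-1}e^{\eta y}$ with $\eta<0$. The weight in Theorem 2(b) is $W=-y/\eta$. The linear equation is exactly unbiased, so the pilot estimator only has to be consistent.

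## 4. Concluding Remarks

For a score vector and one weighted Gram matrix, we have found the smallest pilot size that permits efficient estimation. It is a power of $N$ for finite responses, subpolynomial for Poisson counts, and arbitrarily slowly growing for the continuous responses of Theorem 2(b).

The results have three limitations. First, Theorem 3 concerns this message format and rules that are stable in the sense of (2.1), not all two-round protocols. Second, it is a worst-case statement over (C2). The difficult designs have no intercept, and restricted classes of designs may allow smaller pilots. Third, the analysis is asymptotic with fixed $d$, and no simulations are reported. For $J\ge2$ the weights can be negative, so finite-sample behavior deserves study. The sharp threshold for other count families, such as the negative binomial, is also left open.

## Appendices

Throughout, $r=n^{-1/2}$, and $c,C$ denote positive constants that may change from line to line.

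### Appendix A. Basic Expansion

The log-likelihood is concave. Its normalized Hessian is free of the responses and is uniformly Lipschitz near $\beta_0$ under (C2). The usual expansion therefore gives $\delta:=\beta_0-\hat\beta_p=O_p(r)$. Since $n/N\to0$, it also gives
$$\hat\beta_M=\beta_0+\mathbf M^{-1}U+o_p(N^{-1/2}),\qquad U=\frac1{N-n}\sum_{i\notin\mathcal P}\{Y_i-\mu(X_i^\top\beta_0)\}X_i. \tag{A.1}$$
We may work on the event that $\|\delta\|\le Cr$ and that all linear predictors lie in a compact set $\mathcal K\subset\Theta$. Define
$$B(\delta)=E\{R(X^\top\hat\beta_p,X^\top\delta)X\mid\mathcal D\},$$
where $X$ is independent of $\mathcal D$.

**Lemma 1.** *Suppose that $|R(\eta,t)|\le Ct^2$ for $\eta\in\mathcal K$ and small $t$, and that $\sup_{\eta,\zeta\in\mathcal K}E_\zeta W(Y,\eta)^2=o(n)$. Then $H=\mathbf M+o_p(1)$ and*
$$\hat\beta_w-\beta_0=H^{-1}\{U+B(\delta)+o_p(N^{-1/2})\}. \tag{A.2}$$
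*Both statements hold uniformly when $T$ is replaced by $\tilde T\in\mathcal N(\epsilon_N)$.*

*Proof.* Condition on $\mathcal D$. The bound on $R$ gives $E_{\eta+t}W(Y,\eta)=V(\eta)+O(t)$, so $EH=\mathbf M+O(r)$. The entries of $H$ have standard deviation $o(\sqrt{n/N})$. Hence $H=\mathbf M+o_p(1)$ and $(H-EH)\delta=o_p(N^{-1/2})$.

The summands of $S-U$ are $O(r)$, so $S=ES+U+o_p(N^{-1/2})$. By the definition of $R$, we have $ES-(EH)\delta=B(\delta)$. Substituting into $\hat\beta_w-\beta_0=H^{-1}(S-H\delta)$ proves (A.2).

Passing to $\tilde T$ changes $S$ by $o(N^{-1/2})$ and $H$ by $o(\sqrt{n/N})$, which affects none of these estimates. ∎

### Appendix B. Proofs of Theorems 1 and 2

**Theorem 1.** The coefficients of $W_J$ are smooth in $\eta$. By (2.3) and (2.4), there is a smooth function $\varphi$ such that, uniformly on $\mathcal K$,
$$R(\eta,t)=\varphi(\eta)t^{J+2}+O(|t|^{J+3}),\qquad \partial_tR(\eta,t)=O(|t|^{J+1}).$$
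Lemma 1 applies with $B(\delta)=O_p(r^{J+2})$. Together with (A.1), this proves the claims for $\hat\beta_w$.

Let $\hat B(\delta)=n^{-1}\sum_{i\in\mathcal P}R(\hat\eta_i,X_i^\top\delta)X_i$ and $\hat\delta=\hat\beta_w-\hat\beta_p$. Then
$$\hat\beta_c-\beta_0=H^{-1}\{U+B(\delta)-\hat B(\hat\delta)+o_p(N^{-1/2})\}.$$
The bound on $\partial_tR$ gives
$$\hat B(\hat\delta)-\hat B(\delta)=O_p\{r^{J+1}(r^{J+2}+N^{-1/2})\}=O_p(r^{J+3})+o_p(N^{-1/2}).$$

In $\hat B(\delta)-B(\delta)$, we may replace $R$ by $\varphi(X^\top\beta_0)(X^\top\delta)^{J+2}$ at a cost of $O_p(r^{J+3})$. What remains is a homogeneous polynomial of degree $J+2$ in $\delta$. Its coefficients are centered averages of $n$ bounded i.i.d. variables, and so are $O_p(r)$. Thus $\hat B(\delta)-B(\delta)=O_p(r^{J+3})$, which proves the claims for $\hat\beta_c$. All bounds are uniform over $\mathcal N(\epsilon_N)$. ∎

**Theorem 2(a).** Put $u=e^t-1$. We have $|b_j|\le1$ and
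$$\sum_{j\ge0}b_ju^j=\int_0^1(1+u)^v\,dv=\frac u{\log(1+u)}.$$
Since $E_{\eta+t}(Y)_i=\mu^i(1+u)^i$, the right side of (3.2) has mean $\mu\sum_{j\le J}b_ju^j$ under $p_{\eta+t}$. Its remainder is therefore
$$R(\eta,t)=\mu t\sum_{j>J}b_ju^j,\qquad |R(\eta,t)|\le\mu\,(2|t|)^{J+2}\quad\text{for }|t|\le\tfrac14.$$
This also verifies that (3.2) is $W_J$.

For a Poisson variable with mean $\lambda$,
$$E\{(Y)_i^2\}=\sum_{s=0}^i\binom is^2s!\,\lambda^{2i-s}\le i!\,(\lambda+\lambda^2)^i.$$
By Minkowski's inequality, the second moment of $W_J$ is at most
$$C^JJ!\le(CJ)^J\le n\,(C/\log\log n)^J=o(n).$$
So Lemma 1 applies, with $\|B(\delta)\|\le(Cr)^{J+2}$.

The function $x^2/\log x$ is eventually increasing, and for fixed $s>0$,
$$\frac{(s\log n_*)^2}{\log(s\log n_*)}\sim s^2\log N. \tag{B.1}$$
The assumption thus gives $\liminf J\log n/\log N>1$. Hence $\sqrt N(Cr)^{J+2}\to0$, and efficiency follows from (A.1) and (A.2). ∎

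**Theorem 2(b).** By (2.3), $R\equiv0$. The second moments of $W$ are bounded, so Lemma 1 gives efficiency.

For the gamma family, integration gives $W=-y/\eta$. For a log-concave density and $y\ge\mu$, we have $p_\eta(y+s)/p_\eta(y)\le p_\eta(\mu+s)/p_\eta(\mu)$ for $s\ge0$. Therefore
$$W(y,\eta)=\int_0^\infty(y-\mu+s)\frac{p_\eta(y+s)}{p_\eta(y)}\,ds\le\frac{|y-\mu|+V(\eta)^{1/2}}{p_\eta(\mu)}.$$
The case $y\le\mu$ is symmetric. Finally, $p_\eta(\mu(\eta))$ is positive and continuous in $\eta$. ∎

### Appendix C. A Necessary Condition for Efficiency

From now on the response is Poisson or has finite support, so $\Theta=\mathbb R$. The idea is that a small change in $\beta_0$ can be hidden by a change in the covariate distribution, unless the two messages have nearly proportional conditional means. The argument combines a two-point comparison with duality, in the style of Donoho and Liu (1991).

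Choose distinct $z_1,\dots,z_k\in[1,2]$ with $k\le\log n$. They may depend on $N$. Put
$$I=[1-r,1+r],\qquad Q=\{q\in\mathbb R^k:\ |q_j-1/(4k)|\le r/k\text{ for all }j\}.$$
Let $e_1,\dots,e_d$ be the standard basis. For $\theta=(\alpha,q)\in I\times Q$, take $\beta_0=\alpha e_1$ and
$$P(X=z_je_1)=q_j,\qquad P(X=e_i)=\frac1{8d}\quad(2\le i\le d).$$
The remaining mass, which is at least $1/2$ for large $N$, is placed at $X=0$. Every sequence of these models satisfies (C2).

**Lemma 2.** *Suppose an efficient procedure exists. Then for all large $N$ there are a number $\hat\alpha=1+O(r)$ and functions $f_1,\dots,f_k$ of $y$ with the following properties, where*
$$A_j(\alpha)=z_j\{\mu(z_j\alpha)-\mu(z_j\hat\alpha)\},\qquad F_j(\alpha)=E_{z_j\alpha}f_j(Y).$$

*(i) We have $\sum_jF_j'(\hat\alpha)=0$, and $\max_jE_{z_j\alpha^\circ}f_j^2\le C$ for some $\alpha^\circ\in I$.*

*(ii) For each fixed $h\in(0,1]$ there are sets $I_h\subset I$ with $|I_h|/|I|\to1$ such that, for every $\alpha\in I_h$, some real $l$ satisfies*
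$$|l|\le C\log^2n,\qquad \max_j|A_j(\alpha)-lF_j(\alpha)|\le Chk\sqrt{n/N}.$$
*The constant $C$ does not depend on $h$.*

*(iii) If the weights do not depend on $y$, then each $f_j$ is constant.*

*Proof.* Every summand of $T$ vanishes when $X=0$. Its variance is therefore at least half its second moment.

If the response is Poisson and the weights depend on $y$, set them to zero for $y>N^{1/4}$. This changes $T$ with probability $o(1)$, and multiplies each standard deviation by at most $\sqrt2$. So (2.1) still holds on our models.

*Step 1: fixing the pilot data.* Let $\epsilon_N=1/\log n$. Let $\xi_\theta$ be the first coordinate of $\sqrt N\,\mathbf M^{-1}U$. It is independent of $\mathcal D$, with mean zero and bounded variance. With $\Psi_1$ the first coordinate of $\Psi$, put
$$Z_\theta=1\wedge\sup_{\tilde T\in\mathcal N(\epsilon_N)}\big|\sqrt N\{\Psi_1(\mathcal D,\tilde T)-\alpha\}-\xi_\theta\big|.$$
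By (2.1) and (A.1), $\sup_\theta E_\theta Z_\theta\le\rho_N^2$ for some positive $\rho_N\to0$. Call $\theta$ *good* for $\mathcal D$ if $E_\theta(Z_\theta\mid\mathcal D)\le\rho_N$. By Markov's inequality, $P_\theta(\theta\text{ is not good})\le\rho_N$.

Let $\theta^*=(1,q^*)$ be the center of $I\times Q$. The $\chi^2$ divergence of the one-record law under $\theta^*$ from that under $\theta$ is $O(r^2)$. Indeed, the covariate part is $O\{k\cdot(r/k)^2\cdot k+r^2\}$, and the natural parameters differ by $O(r)$. The likelihood ratio of $\mathcal D$ thus has second moment $\{1+O(r^2)\}^n\le C$. By the Cauchy–Schwarz inequality,
$$P_{\theta^*}(\theta\text{ is not good})\le C\rho_N^{1/2}\quad\text{for all }\theta.$$

Let $\hat\alpha$ be the first coordinate of $\hat\beta_p$. By Fubini's theorem, we can fix for each $N$ a value of $\mathcal D$ such that $|\hat\alpha-1|\le Cr$ and the good points fill a fraction $1-o(1)$ of the volume of $I\times Q$. All probabilities below are conditional on this value.

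*Step 2: normalization.* Put $w_j(y)=z_j^2W(z_je_1,y,\mathcal D)$. Let $\alpha^\circ$ minimize $\sum_jE_{z_j\alpha}w_j^2$ over $\alpha\in I$. If the minimum is zero, then $H_{11}\equiv0$ and the estimates for $H_{11}$ below are not needed. Otherwise, measure $H_{11}$ in units that make the minimum equal to one. The standard deviations then satisfy, under every $\theta$,
$$\sigma(S_1)\ge c/\sqrt N,\qquad \sigma(H_{11})\ge c/\sqrt{kN}. \tag{C.1}$$

By the Cauchy–Schwarz inequality under $p_{z_j\alpha^\circ}$, the functions $\bar w_j(\alpha)=E_{z_j\alpha}w_j$ have uniformly bounded first and second derivatives on $[0,2]$. The same holds for $A_j$, and $A_j'\ge c$. Set
$$c^*=\frac{\sum_j\bar w_j'(\hat\alpha)}{\sum_jA_j'(\hat\alpha)},\qquad f_j(y)=w_j(y)-c^*z_j\{y-\mu(z_j\hat\alpha)\}.$$
Then $c^*$ is bounded, and (i) holds. If the weights are free of $y$, then $c^*=0$, which gives (iii). Also,
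$$E_\theta S_1=\sum_jq_jA_j(\alpha),\qquad E_\theta(H_{11}-c^*S_1)=\sum_jq_jF_j(\alpha).$$

*Step 3: two models with nearly the same message.* Write $\alpha^+=\alpha+h/\sqrt N$ and $\bar a=(4k)^{-1}\sum_jA_j'(\hat\alpha)$. Let $I_h$ consist of those $\alpha$ for which $\alpha$ and $\alpha^+$ both lie in $I$, and each forms a good point with at least nine tenths of $Q$. Step 1 and (C1) give $|I_h|/|I|\to1$.

We claim that for large $N$ there is no $\alpha\in I_h$ and $\Delta\in\mathbb R^k$ with
$$\|\Delta\|_1\le\frac rk,\qquad \Delta^\top A(\alpha)=\frac{h\bar a}{\sqrt N},\qquad |\Delta^\top F(\alpha)|\le\frac1{\sqrt N\log^2n}. \tag{C.2}$$
Suppose such a pair exists along a subsequence. The cube $Q$ has side $2r/k$, so $Q$ and $Q+\Delta$ share at least half their volume. Hence, for some $q$, both $\theta=(\alpha,q)$ and $\theta^+=(\alpha^+,q-\Delta)$ are good.

By Taylor expansion at $\hat\alpha$, together with (i) and (C.2),
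$$E_{\theta^+}S_1-E_\theta S_1=\frac{h\{\bar a+O(r)\}}{\sqrt N}-\Delta^\top A(\alpha)=O\Big(\frac r{\sqrt N}\Big),$$
$$(E_{\theta^+}-E_\theta)(H_{11}-c^*S_1)=O\Big(\frac r{\sqrt N}\Big)-\Delta^\top F(\alpha)=O\Big(\frac1{\sqrt N\log^2n}\Big).$$
By (C.1) and $k\le\log n$, the means of $S_1$ and $H_{11}$ change by $o(\epsilon_N)$ times their standard deviations under $\theta$.

Now couple the non-pilot records under $\theta$ and $\theta^+$ maximally, and independently across records. The two laws agree on records with $X=e_i$, $i\ge2$. So only $S_1$ and $H_{11}$ can differ between the two messages $T$ and $T^+$.

On records with $X=z_je_1$ and $|y|\le N^{1/4}$, the ratio of the two probabilities is $1+O(r+N^{-1/4})$. For $|y|>N^{1/4}$, the summand $\phi$ of either entry satisfies $\phi^2\le C(1+y^2)$. The coupled difference of that entry therefore has variance at most
$$\frac2{N-n}\sum_{(x,y)}\phi^2\,|P_\theta-P_{\theta^+}|\le\frac CN(r+N^{-1/4})(E_\theta\phi^2+1)\le Ckn^{-1/4}\sigma^2=o(\epsilon_N^2\sigma^2),$$
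where $\sigma$ is its standard deviation under $\theta$. By Chebyshev's inequality, $T^+$ lies in the neighborhood $\mathcal N(\epsilon_N)$ of $T$ with probability tending to one.

Both points are good, so $\sqrt N\{\Psi_1(\mathcal D,T^+)-\alpha\}$ equals both $\xi_\theta+o_p(1)$ and $h+\xi_{\theta^+}+o_p(1)$. Hence $\xi_\theta-\xi_{\theta^+}\to_ph>0$. This is impossible for variables with mean zero and bounded variance, and the claim follows.

*Step 4: duality.* Maximize $\Delta^\top A(\alpha)$ subject to the two inequalities in (C.2). The feasible set is convex and contains $0$, so the claim shows that the maximum is less than $h\bar a/\sqrt N$. By linear programming duality, the maximum equals
$$\min_{l\in\mathbb R}\Big\{\frac rk\,\|A(\alpha)-lF(\alpha)\|_\infty+\frac{|l|}{\sqrt N\log^2n}\Big\}.$$
Since $\bar a\le C$, the minimizing $l$ satisfies (ii). ∎

### Appendix D. Proof of Theorem 3

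In each part we suppose that the conclusion fails, pass to a subsequence, and apply Lemma 2. Define
$$a_j(\alpha)=\frac{A_j(\alpha)}{\alpha-\hat\alpha}=z_j^2\int_0^1V\big(z_j\{\hat\alpha+v(\alpha-\hat\alpha)\}\big)\,dv,\qquad G_j=\frac{F_j}{a_j}.$$

For large $N$, the set $\{\alpha\in I_h:|\alpha-\hat\alpha|\ge r/4\}$ has measure greater than $r$. For any $L$, it therefore contains points $\alpha_1,\dots,\alpha_L$ with $|\alpha_i-\alpha_s|\ge r|i-s|/L$. At these points $|A_j|$ is of exact order $r$. So if $hkn/\sqrt N\to0$, Lemma 2(ii) gives numbers $l_i\ne0$ with
$$G_j(\alpha_i)=\frac{\alpha_i-\hat\alpha}{l_i}\Big\{1+O\Big(\frac{hkn}{\sqrt N}\Big)\Big\},\qquad |l_i|\le C\log^2n. \tag{D.1}$$
By a diagonal argument, we may also let $h=h_N\to0$ sufficiently slowly.

**Part (a).** Let $y_1<\dots<y_m$ be the support. Put $\omega(y)=\prod_s(y-y_s)$, and let $\Omega$ be an antiderivative of $\omega$. By (2.2),
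$$\gamma_i(\eta):=\int\omega^{(i)}(v)\kappa_\eta(v)\,dv=\frac d{d\eta}E_\eta\Omega^{(i)}(Y),\qquad 0\le i\le m.$$
Thus $\gamma_i\equiv0$ exactly when $\Omega^{(i)}$ is constant on the support. This happens for $i=1$. It does not happen for $i=0$, because $\omega$ has constant sign on $(y_1,y_2)$. Nor does it happen for $2\le i\le m$, because $\Omega^{(i)}$ then has degree between $1$ and $m-1$.

Each $e^{2g(z)}\gamma_i(z)$ is a finite linear combination of exponentials, and the functions $z^ie^{sz}$ are linearly independent. Hence the $m$ functions $z^{-i}\gamma_i(z)$, $i\in\{0,2,\dots,m\}$, are linearly independent on $[1,2]$. Take $k=m$, and fix $z_1,\dots,z_m$ so that the matrix $\big(z_j^{-i}\gamma_i(z_j)\big)_{j,\,i\ne1}$ is invertible.

Suppose $n^{m+2}\le CN$. Take $L=m+1$ and $h\to0$. The relative error in (D.1) is then $o(r^m)$. In particular, the $f_j$ are not all zero. Rescale them by a common factor so that $\max_{j,s}|f_j(y_s)|=1$. The $G_j$ are then bounded near $1$, and
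$$G_j(\alpha_i)-G_1(\alpha_i)=o(r^m)\quad\text{for all }i,j.$$

Pass to a subsequence on which the $f_j$ converge. The limits are not all zero, and $F_j$, $a_j$, $G_j$ converge with all derivatives near $1$. The divided differences of $G_j-G_1$ of order $i\le m$ at our points are $o(r^{m-i})$. Hence the limits of the $G_j$ have a common Taylor polynomial $\sum_{i=0}^mc_i(\alpha-1)^i$.

From now on the symbols denote the limits, so that $\hat\alpha=1$. Put $t=z_j(\alpha-1)$. Multiplying $F_j=a_jG_j$ by $E_{z_j}e^{tY}$ and using (2.2), we obtain
$$E_{z_j}\{f_j(Y)e^{tY}\}=z_j^2\sum_{i=0}^mc_iz_j^{-i}\int t^ie^{tv}\kappa_{z_j}(v)\,dv+O(t^{m+1}). \tag{D.2}$$
Apply the operator $\omega(d/dt)$ at $t=0$. The left side becomes $E_{z_j}\{f_j(Y)\omega(Y)\}=0$, while $t^ie^{tv}$ becomes $\omega^{(i)}(v)$. Therefore
$$\sum_{i\ne1}c_iz_j^{-i}\gamma_i(z_j)=0\quad\text{for every }j.$$
By the choice of the $z_j$, $c_i=0$ for $i\ne1$. Lemma 2(i) then gives $c_1\sum_ja_j(1)=0$, so $c_1=0$ too.

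Now (D.2) shows that $E_{z_j}\{f_j(Y)Y^i\}=0$ for all $i\le m$. The support has $m$ points, so every $f_j$ vanishes. This is a contradiction.

**Part (b).** If the conclusion fails, (B.1) gives $\gamma\in(0,1)$ and a subsequence on which
$$\log N\ge(1+2\gamma)\frac{\log^2n}{\log\log n}.$$
Set
$$J=\Big\lceil\frac{(1+\gamma)\log n}{\log\log n}\Big\rceil,\quad k=J+1,\quad \frac1{z_j}=\frac12+\frac{j-1}{2J},\quad L=J+2,\quad h=1.$$
Then $C^J=n^{o(1)}$ and $J^{-J/2}=r^{1+\gamma+o(1)}$. Also $\log N/\log n-J\to\infty$, so $kn/\sqrt N\le r^L$ for large $N$.

*Growth of $F_j$.* Put $x=\alpha-\hat\alpha$ and $\lambda_j=e^{z_j\hat\alpha}$. Let $f$ have second moment at most one under the Poisson law with mean $\lambda^\circ$. Its expectation under mean $\lambda$ extends to an entire function of $\lambda$. By the Cauchy–Schwarz inequality, this function is bounded in modulus by $\exp\{|\lambda-\lambda^\circ|^2/(2\lambda^\circ)\}$.

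Lemma 2(i) therefore gives $F_j(\alpha)=\Phi_j(e^{z_jx}-1)$, where $\Phi_j$ is entire and $|\Phi_j(u)|\le Ce^{C|u|^2}$. Write $[u^J]$ for the $J$th Taylor coefficient at zero. Cauchy's estimate on $|u|=\sqrt J$ yields
$$\big|[u^J]\Phi_j\big|\le C^JJ^{-J/2}\le r^{1+\gamma-o(1)}. \tag{D.3}$$

*The $G_j$ have nearly equal coefficients.* The function $a_j=z_j\lambda_j(e^{z_jx}-1)/x$ is bounded away from zero on the complex disc $|x|\le1$. So the $G_j$ are analytic and uniformly bounded there. Write $G_j=\sum_ic_{ji}x^i$.

By (D.1), $|G_j-G_1|\le Cr^L$ at the $L$ points, all of which satisfy $|x|\le Cr$. Interpolate $G_j-G_1$ at these points. On $|x|=r$, the moduli of the Lagrange basis polynomials sum to at most
$$\sum_{i=1}^L\frac{(CL)^{L-1}}{(i-1)!\,(L-i)!}\le C^L.$$
Hermite's contour formula on the unit circle bounds the interpolation error by $(Cr)^L$. Thus $|G_j-G_1|\le C^Lr^L$ on $|x|=r$, and Cauchy's estimate gives
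$$|c_{ji}-c_{1i}|\le C^Lr^{L-i}\le r^{2-o(1)},\qquad 0\le i\le J. \tag{D.4}$$

*Extrapolation in $1/z$.* Substituting $x=\log(1+u)/z_j$ in $F_j=a_jG_j$ gives
$$\Phi_j(u)=z_j^2\lambda_j\sum_{i\ge0}c_{ji}z_j^{-i}\,u\{\log(1+u)\}^{i-1}.$$
Let $\tau_i=[u^J]\,u\{\log(1+u)\}^{i-1}$. Then $\tau_i=0$ for $i>J$, and Cauchy's estimate on $|u|=1/2$ gives $|\tau_i|\le2^{J+1}$. Define
$$\Pi(v)=\sum_{i=0}^Jc_{1i}\tau_iv^i.$$
By (D.3) and (D.4), $|\Pi(1/z_j)|\le r^{1+\gamma-o(1)}$ for every $j$.

The nodes $1/z_j$ are $J+1$ equally spaced points in $[1/2,1]$. The moduli of their Lagrange basis polynomials at $v=0$ sum to at most $(4J)^J/J!\le(4e)^J$. Hence
$$|c_{10}\tau_0|=|\Pi(0)|\le r^{1+\gamma-o(1)}.$$
On the other hand, $\tau_0=b_J$, and
$$|b_J|=\int_0^1\frac{v(1-v)(2-v)\cdots(J-1-v)}{J!}\,dv\ge\frac1{6J(J-1)}.$$
It follows that $|c_{10}|\le r^{1+\gamma-o(1)}$.

*Contradiction.* Lemma 2(i) reads $\sum_j\{a_j'(\hat\alpha)c_{j0}+a_j(\hat\alpha)c_{j1}\}=0$. With (D.4), this gives $|c_{11}|\le C|c_{10}|+r^{2-o(1)}$. Therefore
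$$|G_1(\alpha_1)|\le|c_{10}|+Cr|c_{11}|+Cr^2\le r^{1+\gamma-o(1)}.$$
But (D.1) gives $|G_1(\alpha_1)|\ge cr/\log^2n$, which is a contradiction.

**Part (c).** The function $\chi(z)=zV'(z)/V(z)$ is analytic on $\mathbb R$ and vanishes at $0$. It is not identically zero, because $V(\eta)\to0$ as $\eta\to-\infty$. So we can fix $z_1,z_2\in[1,2]$ with $\chi(z_1)\ne\chi(z_2)$.

Suppose $n^3\le CN$. Take $k=L=2$ and $h\to0$, so that the relative error in (D.1) is $o(r)$. By Lemma 2(iii), $F_1$ and $F_2$ are constant, and by (D.1) they are nonzero. Hence $\log(a_1/a_2)$ changes by $o(r)$ between $\alpha_1$ and $\alpha_2$, which are at least $r/2$ apart.

However, its derivative converges uniformly on $I$ to $\{\chi(z_1)-\chi(z_2)\}/2\ne0$. This contradiction completes the proof. ∎
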